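# Combinatorial Bandits with Linear Constraints: Below the Graves–Lai Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal instance-dependent regret of combinatorial bandits with known long-term linear constraints. Liu, Xu, Wang and Fang required zero constraint violation in expectation, and obtained logarithmic regret in general and constant regret for fairness constraints. We show that the classical Graves–Lai lower bound fails under this criterion, and we find the bound that replaces it. For every $\alpha\in[0,1]$, we give the exact coefficient of $\ln T$ in the regret when the realized violation must also be at most $T^{1-\alpha+o(1)}$. The result covers every Bernoulli instance with means in $(0,1)$ and needs no uniqueness, non-degeneracy or Slater condition. We also give a geometric condition under which regret is bounded, and prove that it is necessary when the optimum is unique. The condition holds on every instance of a budgeted allocation problem in which every pull of an inferior arm is costly.

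## 1 Introduction

We study the model of Liu et al. [1]. There are $N$ arms with unknown mean rewards $\mu\in[0,1]^N$. Rewards lie in $[0,1]$ and are independent across arms and pulls. In round $t$ the agent selects a super-arm $a(t)\in\mathcal A=\{a\in\{0,1\}^N:\|a\|_1\le m\}$ and observes the reward of each selected arm. Let $h(T)=\sum_{t\le T}a(t)$.

A known affine map $g:\mathbb R^N\to\mathbb R^K$ describes the long-term constraints. Put
$$\mathcal P=\operatorname{conv}\mathcal A,\qquad \mathcal D=\{x\in\mathcal P:g(x)\le0\}\ne\emptyset,\qquad \Delta_\mu(x)=\max_{x'\in\mathcal D}\langle\mu,x'\rangle-\langle\mu,x\rangle .$$
Regret and violation are
$$\mathrm{Regret}_T(\mu)=T\,\Delta_\mu\big(E_\mu h(T)/T\big),\qquad \mathrm{Vio}(T)=\sum_{t\le T}g(a(t)).$$
We call a policy *feasible* if $E[\mathrm{Vio}(T)]\le0$ on every instance, that is, $E\,h(T)/T\in\mathcal D$. Its *realized violation* is $\mathrm{Vio}^+_T=E\max_k[\mathrm{Vio}_k(T)]^+$.

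The algorithm UCB-LP of [1] is feasible and has regret $O(mN\log T/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap of a vertex of $\mathcal D$. Its regret is bounded when every arm has a positive fairness quota. This leaves two questions. What is the optimal regret? Which other constraints allow bounded regret?

One would expect to answer both by treating the vertices of $\mathcal D$ as the actions of a structured bandit and applying the Graves–Lai bound [2, 3]. We show that this gives the wrong answer to both.

### 1.1 Representative problems and related works

We write $c_\alpha(\mu)$ for the optimal coefficient of $\ln T$ among feasible policies with $\mathrm{Vio}^+_T\le T^{1-\alpha+o(1)}$. The case $\alpha=0$ imposes only the criterion of [1].

Table 1: Comparison with the closest results.

| Work | Setting | Regret | Violation |
|---|---|---|---|
| [4] | single arm, cost constraint | exact coefficient of $\ln T$ | none on any path |
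| [1] | combinatorial, linear | $O(mN\log T/\Delta_{\min})$ | none in expectation |
| [1] | combinatorial, fairness | $O(1)$ | none in expectation |
| Theorems 1, 2 | combinatorial, linear | $(c_\alpha(\mu)+o(1))\ln T$, optimal | none in expectation, $T^{1-\alpha+o(1)}$ realized |
| Theorem 3 | combinatorial, linear, secure instances | $O(1)$ | none in expectation |

The following examples have $m=1$ and are verified in Appendix C. Let $\mathrm{kl}$ be the Bernoulli divergence. Put $\mathrm{LR}_i(t)=(t-\mu_i)/\mathrm{kl}(\mu_i,t)$ if $\mu_i<t<1$, and $\mathrm{LR}_i(t)=0$ otherwise.

**Bandits with knapsacks.** The constraint is $\sum_i\lambda_ix_i\le b$, with $0<b<\min_i\lambda_i$. Suppose arm 1 uniquely maximizes $\mu_i/\lambda_i$. Then $c_\alpha=\sum_i\mathrm{LR}_i(\lambda_i\mu_1/\lambda_1)$ for $\alpha>0$, while $c_0=(b/\lambda_1)c_1$.

**Bandits with group fairness.** The arms are partitioned into groups with prescribed shares $q_j>0$ that sum to one. Suppose each group has a unique best arm, and let $\Lambda_j$ be the Lai–Robbins constant of group $j$. Then $c_\alpha=\sum_j\Lambda_j$ for $\alpha>0$, while $c_0=\sum_jq_j\Lambda_j$. The sum over groups becomes an average.

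**Budgets with an outside option.** Arm 1 is unrestricted. Each other arm has a budget $x_i\le b_i$, with $b_i>0$ and $\sum_ib_i<1$. Then
$$c_\alpha=\alpha\sum_i\mathrm{LR}_i(\mu_1)\qquad(0\le\alpha\le1).\tag{1}$$
A single feasible policy has bounded regret on every instance of this problem. In particular, it pulls each arm that is worse than arm 1 only $O(1)$ times in expectation.

**Other related literature.** Burnetas, Kanavetas and Katehakis [4] give the closest exact result, for single pulls under a pathwise constraint. Logarithmic bounds for knapsacks appear in [5, 6], and expected violation is also the criterion in recent contextual work [7]. Graves–Lai constants are attained for structured and combinatorial bandits in [8, 9, 10], and we follow their pattern of estimating, planning and verifying. Bounded regret in structured bandits is studied in [11].

Our method for achieving exact feasibility adapts an idea from Bernoulli factories, namely conditioning on the unordered sample [12, 13].

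### 1.2 Discussion: significance of the violation criterion

The Graves–Lai argument assumes that a run which follows a suboptimal allocation suffers a permanent loss. Under constraints in expectation, other runs can offset that loss. If some runs give a good arm too little, others can give it more than its budget.

This mechanism is limited only by the inequalities defining $\mathcal P$. No run can pull an arm a negative number of times, pull it twice in a round, or pull more than $m$ arms at once. A run therefore needs high confidence only that its own action lies in the correct face of $\mathcal P$.

The saving has a price: for $\alpha=0$, our policies can have realized violation linear in $T$. The function $c_\alpha$ gives the exact cost of ruling this out.

### 1.3 Our contributions

(a) We prove a lower bound $c_\alpha(\mu)\ln T$, even for policies that know $T$ and are feasible only at time $T$ (Theorem 1).

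(b) We match it with LP-Audit, which does not know $T$ and satisfies $E\,a(t)\in\mathcal D$ in every round (Theorem 2).

(c) We show that a second policy, LP-Ticket, has bounded regret on all instances satisfying a condition that we call security (Theorem 3). For a unique optimum, this condition is also necessary (Corollary 1).

## 2 Main results

This section states the results and describes the algorithms. Complete proofs are in the appendices.

### 2.1 Preliminary: notations and existing techniques

**Notations.** Unlabelled norms and distances are $\ell_\infty$. Constants $C$ may depend on the instance but not on time. We discard arms whose coordinate vanishes on $\mathcal D$, since feasible policies never pull them.

Let $\mathcal B$ be the vertex set of $\mathcal D$. For nonempty $G\subseteq\mathcal B$, let $x_G$ be its average, and put $x^\circ=x_{\mathcal B}$. Let $\mathcal X^*(\mu)$ be the optimal face of $\mathcal D$ and $\bar x(\mu)$ the average of its vertices. Let $S(\mu)$ be the support of $\bar x(\mu)$.

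**Slacks and faces.** A *slack* $\ell$ is one of the affine functions $x_i$, $1-x_i$ or $m-\sum_ix_i$. A point lies in $\mathcal P$ exactly when all its slacks are nonnegative, and each slack is then at most $m$. If $\ell(x^\circ)=0$, then $\ell$ vanishes on $\mathcal D$. Put $\kappa=m/\min\{\ell(x^\circ):\ell(x^\circ)>0\}$.

The smallest face of $\mathcal P$ containing $\mathcal X^*(\mu)$ is
$$\mathcal F(\mu)=\{x\in\mathcal P:\ \ell(x)=0\text{ whenever }\ell(\bar x(\mu))=0\}.$$
Two facts follow by checking the finitely many vertices of $\mathcal D$.

- **(F1)** If $\ell$ vanishes on $\mathcal X^*(\nu)$, then $\ell\le C\Delta_\nu$ on $\mathcal D$.
- **(F2)** $\mathcal X^*(\nu')\subseteq\mathcal X^*(\nu)$ for $\nu'$ near $\nu$. Hence $\{\nu:y\notin\mathcal F(\nu)\}$ is open for every $y$.

**Playing a fractional point.** To *play* $x\in\mathcal P$ for $L$ rounds, we use systematic sampling [14]. Lay consecutive half-open intervals of lengths $x_i$ in $[0,m)$, and draw $U$ uniformly from $[0,1)$. In round $t=0,\dots,L-1$, pull the arms whose intervals meet $U+\varphi(t)+\mathbb Z$, where $\varphi$ is the binary van der Corput sequence.

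Every action lies in $\mathcal A$ and has mean $x$. A dyadic block of $2^r$ rounds uses a translate of $2^{-r}\mathbb Z$. So after $t$ rounds, arm $i$ has been pulled $tx_i\pm(1+\log_2t)$ times. If $L$ is a power of two, it is pulled at least $\lfloor Lx_i\rfloor$ times in total.

**Pools.** Give each arm an infinite stream of rewards, revealed in order as it is pulled. Let $\hat\mu(n)$ be the vector of means of the first $n$ entries. The *pool* of size $n$ consists of the $N$ multisets formed by those entries.

Let $\mathcal G_n$ be the $\sigma$-field generated by this pool and all later entries. These $\sigma$-fields decrease with $n$. Given $\mathcal G_n$, the first $n$ entries of the streams are independent uniform permutations of the multisets. This has two consequences.

- If $Y$ depends only on these entries and on the policy's coins, then $E[Y\mid\mathcal G_n]$ can be computed from the pool without knowing $\mu$.
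- Hoeffding's inequality for sampling without replacement [15] gives, for $s\le n$,
$$\Pr\big(\|\hat\mu(s)-\hat\mu(n)\|>r\mid\mathcal G_n\big)\le2Ne^{-2sr^2}.\tag{2}$$

### 2.2 The optimal regret and the algorithm LP-Audit

In this subsection rewards are Bernoulli, with means in $(0,1)$. A family of policies indexed by $T$ is *$\alpha$-admissible* if it is feasible and, on every fixed instance,
$$\mathrm{Regret}_T\le T^{o(1)},\qquad \mathrm{Vio}^+_T\le T^{1-\alpha+o(1)}.$$

Let $\mathcal Y_0=\mathcal A$, and let $\mathcal Y_\alpha=\mathcal B$ for $\alpha>0$. Define
$$\theta_\alpha(y,\nu)=\begin{cases}1,&y\notin\mathcal F(\nu),\\ \alpha,&y\in\mathcal F(\nu)\setminus\mathcal X^*(\nu),\\ 0,&y\in\mathcal X^*(\nu).\end{cases}$$

Write $S=S(\mu)$. A *plan* consists of a distribution $p$ on $\mathcal Y_\alpha$, numbers $n_i^y\ge0$ for $i\notin S$, and numbers $\tau_v\ge0$ for $v\in\mathcal B$. It must satisfy:

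- **(P1)** $\sum_yp_y\,y\in\mathcal X^*(\mu)$.
- **(P2)** $\sum_yp_yn_i^y=\sum_v\tau_vv_i$ for all $i\notin S$.
- **(P3)** $\sum_{i\notin S}n^y_i\,\mathrm{kl}(\mu_i,\nu_i)\ge\theta_\alpha(y,\nu)$ whenever $p_y>0$, $\nu\in(0,1)^N$ and $\nu_S=\mu_S$.

Thus a run draws $y\sim p$ and certifies this one action using $n_i^y\ln T$ samples of arm $i$. By (P2), the exploration has to respect the constraints only on average over $y$. Define
$$c_\alpha(\mu)=\inf_{\text{plans}}\ \sum_v\tau_v\Delta_\mu(v).\tag{3}$$

This value is finite. Indeed, (P1) gives $\theta_\alpha(y,\mu)=0$ when $p_y>0$, and every $\nu$ near $\mu$ with $\nu_S=\mu_S$ has the same optimal face as $\mu$. So $n^y_i=Rx_i^\circ$ and $\tau_v=R/|\mathcal B|$ form a plan for large $R$.

**Theorem 1.** *Let $\alpha\in[0,1]$. Every $\alpha$-admissible family satisfies, for every $\mu\in(0,1)^N$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T(\mu)}{\ln T}\ge c_\alpha(\mu).$$

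The proof applies a change of measure to each $y$ separately, weighting a run by how much it uses $y$.

**The algorithm.** LP-Audit works in epochs $k=k_0,k_0+1,\dots$, where $k_0$ is large and depends only on $N,m,\mathcal D$. Put $\beta_k=k^2\ln2$, $r_k=k^{-1/3}$ and $\rho_k=k^{-5}$. Let $w_k$ be the least power of two that is at least $k^5$.

Draw $V$ uniformly from $[0,1)$. Epoch $k$ is a *restart* if $k=k_0$ or if $\lfloor V+\log_2\log_2k\rfloor$ differs from its value at $k-1$. Write $E_k=E[\,\cdot\mid\mathcal G_{2k^4},V]$. Appendix A.2 defines the routine Snap, the robust plan, the exploration point $\xi^y$ and the test.

**Algorithm 1: LP-Audit, epoch $k$.**

1. Play $x^\circ$ for a fixed number of rounds, enough to pull every arm $4k_0$ times.
2. At a restart, set $j=k$ and $(M,\tilde\mu)=\mathrm{Snap}(\hat\mu(j),r_j)$. Choose a robust plan and draw $y\sim p$. Otherwise keep the previous values.
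3. Play $\xi^y$ for $w_k$ rounds.
4. Draw a fresh $I\sim\mathrm{Bernoulli}(1-\rho_k)$. Set $J=I$ if the test passes, and $J=0$ otherwise.
5. For $w_k$ rounds, play $\bar x(\tilde\mu)$ if $J=1$, and $x^\circ$ if $J=0$.
6. For $2^{k^2}$ rounds, play $y$ if $J=1$, and the point $z$ defined below if $J=0$.

A run with $J=0$ is an *auditor*. After Step 5 it knows the pool of size $2k^4$. It computes $H=E_k[Jy]$, $u=E_k[1-J]\ge\rho_k$, and the estimate $\check\mu$ returned by $\mathrm{Snap}(\hat\mu(2k^4),k^{-1/2})$. It then solves
$$\min_{z\in\mathcal P}\ \ 2^{(1-\alpha)k^2}\Delta_{\check\mu}(H+uz)+u\operatorname{dist}(z,\mathcal D)\qquad\text{s.t. }H+uz\in\mathcal D.\tag{4}$$

**Theorem 2.** *Let $\alpha\in[0,1]$. For every $\mu\in(0,1)^N$, LP-Audit satisfies $E\,a(t)\in\mathcal D$ for all $t$, and*
$$\mathrm{Regret}_T(\mu)=(c_\alpha(\mu)+o(1))\ln T,\qquad \mathrm{Vio}_T^+\le T^{1-\alpha+o(1)}.$$

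**Proof sketch of Theorem 2.** Given the pool, the mean action in Step 6 is exactly $H+uz$, which gives feasibility. A wrong plan is much rarer than an audit, so the auditors can cancel every mistake that stays inside $\mathcal F(\mu)$. Mistakes outside $\mathcal F(\mu)$ pass the test with probability $O(2^{-k^2})$. Only Step 3 contributes to the leading term of the regret.

**Comparison with previous results.** For a unique optimum, $c_1$ is the Graves–Lai constant of the bandit whose actions are the vertices of $\mathcal D$. Definition (3) also gives $c_\alpha\ge\alpha c_1$.

The conditional mean actions of UCB-LP lie in $\mathcal D$, so its realized violation is $O(\sqrt T)$. With the regret bound of [1], this makes it $\frac12$-admissible. By (1), it must have logarithmic regret in the outside-option problem whenever some arm is worse than arm 1.

### 2.3 Achieving constant regret beyond fairness constraints

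We now allow arbitrary reward distributions on $[0,1]$. Call $\mu$ *secure* if
$$\mathcal X^*(\mu)\subseteq\mathcal F(\nu)\quad\text{for every }\nu\in[0,1]^N\text{ that agrees with }\mu\text{ on }S(\mu).$$
Changing the unused arms may then change the optimal solution, provided that it makes no new slack vanish on the optimal face. Positive fairness quotas give $S(\mu)=[N]$, so they make every instance secure.

**Theorem 3.** *LP-Ticket does not know $T$ and satisfies $E\,a(t)\in\mathcal D$ for all $t$ and all reward distributions. Its regret is $O(\log^4T)$ on every instance and $O(1)$ on every secure instance.*

**Corollary 1.** *Let $\mu\in(0,1)^N$ be a Bernoulli instance with a unique optimal solution. Some $0$-admissible family has bounded regret at $\mu$ if and only if $\mu$ is secure. If $\mu$ is not secure, then $c_0(\mu)>0$.*

**Breaking the $\Omega(\log T)$ lower bound.** With bounded exploration, a run can be mistaken forever with constant probability. A vanishing fraction of auditors cannot cancel this. We therefore let runs commit in successive generations, each of which corrects the earlier ones.

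**Labels and tickets.** A *label* is a nonempty set $G\subseteq\mathcal B$. Let $S_G$ be the support of $x_G$. Let $\mathcal K_G$ be the set of $\zeta\in[0,1]^{S_G}$ such that:

- all $v\in G$ have the same value $\sum_{i\in S_G}\zeta_iv_i$;
- $x_G\in\mathcal F(\nu)$ for every $\nu\in[0,1]^N$ with $\nu_{S_G}=\zeta$.

By (F2), $\mathcal K_G$ is closed. A *ticket* is a pair $(G,z)$ with $z\in\mathcal P$.

Write $x^\uparrow=(1,x)$, and extend slacks linearly so that $\ell(x^\uparrow)=\ell(x)$. Write $\xi\preceq\xi'$ if $\ell(\xi)\le\ell(\xi')$ for all slacks. Then $\xi\succeq0$ exactly when $\xi=tz^\uparrow$ for some $t\ge0$ and $z\in\mathcal P$.

**The algorithm.** Epoch $k\ge k_0$ now has length $L_k=2^{2^k}$. Put $\rho_k=32^{-k}$ and $\eta_k=16^{k+1}/(\gamma L_k)$, where $\gamma$ is the smallest positive coordinate of any $x_G$. Write $\hat\mu_k=\hat\mu(16^k)$ and $E_k=E[\,\cdot\mid\mathcal G_{16^k}]$.

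A label $G$ is *valid* in epoch $k$ if $\operatorname{dist}((\hat\mu_k)_{S_G},\mathcal K_G)\le2^{-k}$. A run is a *holder* if it carries a ticket with a valid label. It is *lapsed* if its ticket has an invalid label, and *free* if it has no ticket. Every run starts free, after playing $x^\circ$ for a fixed time to collect the first pool.

**Algorithm 2: LP-Ticket, epoch $k$.** The run plays $(1-\eta_k)z+\eta_kx$ throughout the epoch, where $z$ and $x$ are chosen as follows.

1. A holder of $(G,z)$ uses this $z$ and $x=x_G$. It keeps its ticket.
2. A lapsed run uses its ticket's $z$ and $x=x^\circ$. It drops the ticket after the epoch.
3. A free run uses $x=x^\circ$. From the pool it computes
$$H=E_k[\mathbf 1_{\rm holder}z^\uparrow],\quad H'=E_k[\mathbf 1_{\rm lapsed}z^\uparrow],\quad u=E_k\mathbf 1_{\rm free},\quad s=E_k\mathbf 1_{\rm lapsed},$$
$$\hat G=\{v\in\mathcal B:\Delta_{\hat\mu_k}(v)\le2m2^{-k}\},\qquad\varepsilon=\kappa s+\eta_k(u+s).$$
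It sets $\xi=(1-\rho_k)x_{\hat G}^\uparrow-H$ and defines $\xi'$ by
$$(1-\eta_k)(H+H'+\xi+\xi')+\eta_kE_k[x^\uparrow]=(1-\varepsilon)x_{\hat G}^\uparrow+\varepsilon(x^\circ)^\uparrow.\tag{5}$$
4. The pool is *regular* if $\varepsilon\le1$ and $\xi,\xi'\succeq0$. In this case write $\xi=t_1z_1^\uparrow$ and $\xi'=t_2z_2^\uparrow$, so that $t_1+t_2=u$. A free run chooses $z=z_i$ with probability $t_i/u$. If it chooses $i=1$ and $\hat G$ is valid, it keeps $(\hat G,z_1)$ as a ticket.
5. If the pool is not regular, a free run uses the fallback point of Appendix B.1 and takes no ticket.

**Remark 1.** These results are asymptotic, and the computation in both algorithms can be exponential in $N$. When the optimum is not unique, an instance may have $c_0(\mu)=0$ without being secure. Theorem 2 then gives $o(\log T)$ regret, and we do not determine whether bounded regret is possible.

## A Proofs for Subsection 2.2

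Put $\bar h=h(T)/T$. Hoffman's bound [16] gives $\operatorname{dist}(x,\mathcal D)\le C\max_k[g_k(x)]^+$ for $x\in\mathcal P$. Since $g$ is also Lipschitz, $\mathrm{Vio}^+_T$ is within constant factors of $T\,E\operatorname{dist}(\bar h,\mathcal D)$.

### A.1 Proof of Theorem 1

We may assume that $\mathrm{Regret}_T(\mu)/\ln T\to R<\infty$ along a subsequence attaining the limit inferior. We construct a plan of cost $R$. Write $S=S(\mu)$. By (F1), $E_\mu h_i(T)=O(\ln T)$ for $i\notin S$.

**Constructing the plan.** Define random weights $\pi_y\ge0$ on $\mathcal Y_\alpha$ that sum to one:

- If $\alpha=0$, let $\pi_y$ be the fraction of rounds in which $y$ is played.
- If $\alpha>0$, choose them so that $\sum_y\pi_yy$ is a nearest point of $\mathcal D$ to $\bar h$.

Let $d=\|\sum_y\pi_yy-\bar h\|$. For $\alpha=0$ we have $d=0$. For $\alpha>0$ we have $E_\nu d\le T^{-\alpha+o(1)}$ for every $\nu$.

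By feasibility, $E_\mu h(T)=\sum_vt_vv$ with $t_v\ge0$ and $\sum_vt_v=T$. The regret is $\sum_vt_v\Delta_\mu(v)$. Pass to a further subsequence along which
$$E_\mu\pi_y\to p_y,\qquad \frac{E_\mu[\pi_yh_i(T)]}{\ln T}\to b_i^y\ \ (i\notin S),\qquad \frac{t_v}{\ln T}\to\tau_v\ \ (v\text{ suboptimal}).$$
Set $\tau_v=0$ for optimal $v$. Then (P1) holds, $\sum_v\tau_v\Delta_\mu(v)=R$, and $\sum_yb_i^y=\sum_v\tau_vv_i$ for $i\notin S$.

For $p_y>0$, put $n^y=b^y/p_y+\sum_{y':p_{y'}=0}b^{y'}$. This gives (P2).

**Checking (P3).** Fix $y$ with $p_y>0$, and $\nu$ with $\nu_S=\mu_S$ and $\theta:=\theta_\alpha(y,\nu)>0$. We first find a function $\omega$ of the history such that
$$0\le\omega\le\pi_y,\qquad E_\mu\omega\to p_y,\qquad E_\nu\omega\le T^{-\theta+o(1)}.\tag{6}$$

Suppose $y\notin\mathcal F(\nu)$. Choose a slack $\ell$ that vanishes on $\mathcal X^*(\nu)$ and has $\ell(y)>0$. Put $\omega=\min\{\pi_y,\ell(\bar h)/\ell(y)\}$. Since $\pi_y\ell(y)\le\ell(\bar h)+Cd$, we have $\omega\ge\pi_y-Cd$. Feasibility and (F1) give
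$$E_\nu\ell(\bar h)=\ell(E_\nu\bar h)\le C\,\mathrm{Regret}_T(\nu)/T.$$
So (6) holds.

In the remaining case, $\theta=\alpha>0$ and $y$ is a suboptimal vertex for $\nu$. Take $\omega=\pi_y$. Then (6) follows from $\pi_y\Delta_\nu(y)\le\Delta_\nu(\bar h)+Cd$.

Now let $\Lambda$ be the log-likelihood ratio of the history under $\mu$ and $\nu$. We have $E_\nu\omega=E_\mu[\omega e^{-\Lambda}]$. Jensen's inequality, under the law with density proportional to $\omega$, gives
$$E_\mu[\omega\Lambda]\ge E_\mu\omega\cdot\ln\frac{E_\mu\omega}{E_\nu\omega}\ge(p_y\theta-o(1))\ln T.$$

Under $\mu$, the difference $\Lambda-\sum_{i\notin S}h_i(T)\mathrm{kl}(\mu_i,\nu_i)$ is a martingale. Its second moment is at most $C\sum_{i\notin S}E_\mu h_i(T)=O(\ln T)$. It therefore contributes $O(\sqrt{\ln T})$ to $E_\mu[\omega\Lambda]$.

Using $\omega\le\pi_y$, we obtain $\sum_{i\notin S}b_i^y\,\mathrm{kl}(\mu_i,\nu_i)\ge p_y\theta$. This implies (P3). ∎

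### A.2 The components of LP-Audit

**Snap.** This Hodges-type rounding detects exact ties. For a face $X$ of $\mathcal D$, let $R_X=\{\nu\in(0,1)^N:\mathcal X^*(\nu)=X\}$. This set is defined by finitely many affine equations and strict inequalities. By Fourier–Motzkin elimination, so is each coordinate projection $\mathrm{pr}_SR_X$.

Let $\mathcal H$ contain the hyperplanes of $\mathbb R^N$ that occur in these descriptions, for all $X$ and all $S\subseteq[N]$. A *flat* is $\mathbb R^N$ or a nonempty intersection of members of $\mathcal H$. Let $M(\mu)$ be the smallest flat containing $\mu$.

$\mathrm{Snap}(x,r)$ returns a flat $M$ of least dimension within distance $r$ of $x$, and a point $\tilde\mu\in M$ with $\|\tilde\mu-x\|\le r$.

**Lemma 1.** *Fix $\mu\in(0,1)^N$.*

*(i) If $r$ is small enough and $\|x-\mu\|\le r$, then Snap returns $M=M(\mu)$, with $\|\tilde\mu-\mu\|\le2r$ and $\mathcal X^*(\tilde\mu)=\mathcal X^*(\mu)$.*

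*(ii) Suppose $\nu^j\in R_X$, $\nu_S^j\in\mathrm{pr}_SM(\mu)$, $\nu^j\to\nu$ and $\nu_S=\mu_S$. Then $\nu$ is a limit of points of $R_X$ that agree with $\mu$ on $S$.*

*Proof.* (i) There are finitely many flats, so for small $r$ every flat within $2r$ of $\mu$ contains $\mu$. Hence $M=M(\mu)$. A point of $M(\mu)$ close to $\mu$ has the same sign as $\mu$ with respect to every member of $\mathcal H$. It therefore has the same optimal face.

(ii) Let $f$ be an affine function in the description of $\mathrm{pr}_SR_X$. If $f(\mu_S)=0$, then $f$ vanishes on $\mathrm{pr}_SM(\mu)$, so $f(\nu_S^j)=0$. Otherwise $f(\nu_S^j)$ eventually has the sign of $f(\mu_S)$.

Thus $\mu_S\in\mathrm{pr}_SR_X$, and some $\nu^\circ\in R_X$ agrees with $\mu$ on $S$. The segment from $\nu^\circ$ to $\nu$ lies in $R_X$, except possibly for its endpoint $\nu$. ∎

**Robust plan.** At a restart $j$, put $S=S(\tilde\mu)$. A robust plan satisfies (P1) and (P2) for $\tilde\mu$, and all entries of $n$ and $\tau$ are at most $j$. In place of (P3), it satisfies
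$$\sum_{i\notin S}n_i^y\,\mathrm{kl}(\zeta_i,\nu_i)\ge\theta_\alpha(y,\nu)\tag{7}$$
whenever $p_y>0$, $\zeta\in[0,1]^N$, $\nu\in(0,1)^N$ and
$$\|\zeta-\tilde\mu\|\le3r_j,\qquad\nu_S\in\mathrm{pr}_SM,\qquad\|\nu_S-\tilde\mu_S\|\le4r_j.$$

The algorithm chooses a robust plan whose cost under $\tilde\mu$ is within $1/j$ of the infimum. If there is none, it takes any $p$ with mean $\bar x(\tilde\mu)$ and sets $n=0$, $\tau=0$. In that case all tests fail until the next restart.

**Exploration point.** Let $d_k=\beta_k$ at a restart, and $d_k=\beta_k-\beta_{k-1}$ otherwise. Put
$$\bar\xi=\bar x(\tilde\mu)+\frac{d_k}{w_k}\sum_v\tau_v\big(v-\bar x(\tilde\mu)\big).$$
To obtain $\xi^y$ from $\bar\xi$, replace each coordinate $i\notin S$ by $d_kn_i^y/w_k$. Then restore the coordinate sum by adjusting one fixed coordinate at which $\bar x(\tilde\mu)$ is fractional.

If there is no fractional coordinate, then $\mathcal X^*(\tilde\mu)$ is a single vertex of $\mathcal P$. In that case $p$ is a point mass and $\xi^y=\bar\xi$, so no adjustment is needed.

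By (P2), $\sum_yp_y\xi^y=\bar\xi$. Both $\bar\xi$ and $\xi^y$ are within $O(k^{-2})$ of $\bar x(\tilde\mu)$, which takes finitely many values. For large $k_0$, it follows that $\bar\xi\in\mathcal D$ and $\xi^y\in\mathcal P$, and that Step 3 pulls every arm of $S$ at least $2k^4$ times.

**Test.** Put $s_i=k^4$ for $i\in S$, and $s_i=k+\lceil n_i^y\beta_k\rceil$ otherwise. Let $\zeta_i$ be the mean of entries $j+1,\dots,j+s_i$ of stream $i$. The test passes if
$$\|\zeta-\tilde\mu\|\le3r_j\qquad\text{and}\qquad\operatorname{dist}(\zeta_S,\mathrm{pr}_SM)\le k^{-1/2}.$$

These entries have been observed. For $i\notin S$, Step 1 has supplied at least $4k$ samples, and Step 3 has supplied at least $n_i^y\beta_k-k$ since the restart. All of them are among the first $2k^4$ entries, so an auditor can compute $H$ and $u$.

### A.3 Two lemmas on planning and testing

Fix $\mu\in(0,1)^N$. Let $\mathcal E_j$ be the event $\|\hat\mu(j)-\mu\|\le r_j$. It fails with probability at most $2Ne^{-2j^{1/3}}$. The last restart $j\le k$ always satisfies $j\ge\sqrt k$.

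**Lemma 2.** *For large $j$, a robust plan exists on $\mathcal E_j$. Uniformly on this event, the chosen plan has cost at most $c_\alpha(\mu)+o(1)$ under $\mu$.*

*Proof.* Take a plan for $\mu$ of cost at most $c_\alpha(\mu)+\epsilon$, and multiply $n$ and $\tau$ by $1+\epsilon$. By Lemma 1(i), it satisfies (P1), (P2) and the size bound for large $j$.

Suppose it violates (7) for arbitrarily large $j$, at points $(y^j,\zeta^j,\nu^j)$. Pass to a subsequence along which $y^j=y$, all $\nu^j$ lie in one set $R_X$, and $\nu^j\to\nu$. The right side of (7) is then a constant $\theta>0$, and $\zeta^j\to\mu$. By lower semicontinuity of $\mathrm{kl}$, the original plan satisfies
$$(1+\epsilon)\sum_{i\notin S}n_i^y\,\mathrm{kl}(\mu_i,\nu_i)\le\theta,$$
with the convention $0\cdot\infty=0$. But Lemma 1(ii) and (P3) show that the sum is at least $\theta$, a contradiction.

The scaled plan is therefore robust. Finally, $\Delta_{\tilde\mu}(v)=(1+o(1))\Delta_\mu(v)$ for every vertex $v$, by Lemma 1(i). Letting $\epsilon\to0$ completes the proof. ∎

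**Lemma 3.** *For large $k$, conditionally on $V$, $y$ and the first $j$ entries of the streams:*

*(i) the test passes with probability at most $C2^{-\theta_\alpha(y,\mu)k^2}$;*

*(ii) on $\mathcal E_j$, it fails with probability at most $4Ne^{-2k^{1/3}}$.*

*Proof.* The test uses entries independent of the conditioning variables.

(i) We may assume that a robust plan exists. Except with probability $2Ne^{-2k^3}$, we have $\|\zeta_S-\mu_S\|\le k^{-1/2}$. Passing then implies
$$\|\mu_S-\tilde\mu_S\|\le4r_j\qquad\text{and}\qquad\operatorname{dist}(\mu_S,\mathrm{pr}_SM)\le2k^{-1/2}.$$
There are finitely many pairs $(M,S)$, so for large $k$ the second inequality forces $\mu_S\in\mathrm{pr}_SM$.

These conditions do not depend on $\zeta$. If they hold, (7) applies with $\nu=\mu$. Chernoff's bound for the independent arms outside $S$ then bounds the passing probability by $e^{-\beta_k\theta_\alpha(y,\mu)}$.

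(ii) By Lemmas 1(i) and 2, the test passes if $\|\zeta-\mu\|\le r_j$ and $\|\zeta_S-\mu_S\|\le k^{-1/2}$. Apply Hoeffding's inequality, using $s_i\ge k$ and $r_j\ge k^{-1/3}$. ∎

### A.4 Proof of Theorem 2

**Feasibility.** All steps have deterministic lengths. Steps 1 and 5 play points of $\mathcal D$, and Step 3 has mean $E\bar\xi\in\mathcal D$.

Program (4) is always feasible: the point $z=E_k[(1-J)y]/u$ gives $H+uz=E_ky$, which lies in $\mathcal D$ by (P1). The chosen $z$ depends only on the pool and $V$. Hence
$$E_k[Jy+(1-J)z]=H+uz\in\mathcal D.$$

**Step 6.** We show that
$$E\,\Delta_\mu(H+uz)\le C2^{-k^2},\qquad E[(1-J)\operatorname{dist}(z,\mathcal D)]\le C2^{-\alpha k^2}.\tag{8}$$
Take $k$ large. We may restrict to pools with $\|\hat\mu(2k^4)-\mu\|\le k^{-1/2}$, since the others have probability at most $2Ne^{-4k^3}$. On these pools, Lemma 1(i) gives $\Delta_\mu\le2\Delta_{\check\mu}$ on $\mathcal D$.

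Let $\hat x$ be the mean of $p$ if $\alpha=0$, and let $\hat x=y$ if $\alpha>0$. Let $O$ be the indicator of $\hat x\in\mathcal X^*(\mu)$. Put
$$q=E_k[J(1-O)],\qquad q'=E_k[J\,\mathbf 1\{y\notin\mathcal F(\mu)\}].$$
Since $O=1$ implies $y\in\mathcal F(\mu)$, we have $q'\le q$. Also $O=1$ on $\mathcal E_j$. Applying (2) with $r=r_j/2$ gives
$$q\le2Ne^{-j^{1/3}/2}=o(\rho_k).$$

We now exhibit a good candidate $z'$ for (4). Let $t=1-E_k[IO]-\kappa q'$, so that $t\ge\rho_k-\kappa q>0$. Define
$$uz'=E_k[(I-J)Oy]+\kappa q'x^\circ+t\,\bar x(\mu)-E_k[J(1-O)y].\tag{9}$$
The coefficients on the right sum to $u$. For every slack,
$$u\,\ell(z')\ge\kappa q'\ell(x^\circ)+t\,\ell(\bar x(\mu))-E_k[J(1-O)\ell(y)].$$
There are three cases.

- If $\ell(\bar x(\mu))>0$, the last expectation is at most $mq=o(\rho_k)$, and the second term covers it.
- If $\ell(\bar x(\mu))=0<\ell(x^\circ)$, it is at most $mq'$, and the first term covers it.
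- If $\ell(x^\circ)=0$, it is zero by (P1).

Thus $z'\in\mathcal P$. Moreover $E_k[IOy]=E_k[IO\hat x]$, so
$$H+uz'=E_k[IO\hat x]+\kappa q'x^\circ+t\,\bar x(\mu).$$
This point lies in $\mathcal D$, and only the term in $x^\circ$ can be suboptimal. Its gap under $\check\mu$ is at most $Cq'$.

If $\alpha>0$, all points in (9) lie in $\mathcal D$, and the negative coefficients total $q$. This gives $u\operatorname{dist}(z',\mathcal D)\le Cq$. If $\alpha=0$, we use the trivial bound $C$.

By Lemma 3(i), $Eq'\le C2^{-k^2}$, and $Eq\le C2^{-\alpha k^2}$ when $\alpha>0$. So on these pools the optimal value of (4) has expectation at most $C2^{-\alpha k^2}$. Both terms of the objective are nonnegative, which proves (8).

**Regret.** Step 1 costs $O(1)$ per epoch. Step 5 costs $O(w_k\rho_k)=O(1)$, by Lemma 3(ii) and the bound on $\Pr(\mathcal E_j^c)$. Step 6 costs $O(1)$ by (8).

On $\mathcal E_j$, for large $j$, we have $w_k\Delta_\mu(\bar\xi)=d_k\sum_v\tau_v\Delta_\mu(v)$. By Lemma 2, Step 3 therefore costs at most $(c_\alpha(\mu)+o(1))Ed_k+o(1)$.

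Epoch $k>k_0$ is a restart with probability $O(1/(k\log k))$. Hence $Ed_k=(1+o(1))(\beta_k-\beta_{k-1})$.

By feasibility, every round has nonnegative regret. If $T$ falls in epoch $k$, then $\ln T\ge\beta_{k-1}$, and
$$\mathrm{Regret}_T\le(c_\alpha(\mu)+o(1))\beta_k+O(k)\le(c_\alpha(\mu)+o(1))\ln T.$$

**Realized violation.** The claim is trivial for $\alpha=0$. For $\alpha>0$, points outside $\mathcal D$ are played only in Step 3 and by auditors in Step 6. Step 3 and all rounding errors contribute a polynomial in $k$. By (8), the auditors contribute at most
$$C\sum_{i\le k}\min\{T,2^{i^2}\}\,2^{-\alpha i^2}\le CkT^{1-\alpha}.$$
So LP-Audit is $\alpha$-admissible, and Theorem 1 supplies the matching lower bound. ∎

## B Proofs for Subsection 2.3

### B.1 Feasibility of LP-Ticket

The share $\eta_kx$ collects $16^{k+1}$ samples of each arm in the support of $x$. Hence a run with a ticket can check its validity in the next epoch, and every free run knows the whole current pool.

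By induction, a run's status and choices in epoch $k$ depend only on the first $16^k$ entries and on its coins. Free runs can therefore compute all the conditional expectations in Algorithm 2.

When a ticket $(G,z)$ is issued, we have $t_1z^\uparrow\preceq x_G^\uparrow$ with $t_1>0$. Consequently
$$\ell(x_G)=0\ \Longrightarrow\ \ell(z)=0.\tag{10}$$

Let $Z_k=z^\uparrow$ if the run carries a ticket $(G,z)$ out of epoch $k$, and $Z_k=0$ otherwise. We construct points $W_k\in\mathcal D$, depending only on the pool, such that $E_kZ_k\preceq W_k^\uparrow$. Start with $Z_{k_0-1}=0$ and $W_{k_0-1}=x^\circ$.

*Regular pool.* Here $E_kZ_k\preceq H+\xi=(1-\rho_k)x_{\hat G}^\uparrow$, so we take $W_k=x_{\hat G}$. By (5), the conditional mean action is $(1-\varepsilon)x_{\hat G}+\varepsilon x^\circ\in\mathcal D$.

*Irregular pool.* Take $W_k=E_kW_{k-1}$. Since the $\sigma$-fields decrease,
$$H+H'=E_kE_{k-1}Z_{k-1}\preceq W_k^\uparrow.$$
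Thus $W_k^\uparrow-H-H'=uz^\uparrow$ for some $z\in\mathcal P$. This $z$ is the fallback point. We have $E_kZ_k=H\preceq W_k^\uparrow$, and the conditional mean action is $(1-\eta_k)W_k+\eta_kE_kx\in\mathcal D$.

Taking expectations gives $E\,a(t)\in\mathcal D$ in every round.

### B.2 Proof of Theorem 3

Fix an instance. Let $G^*$ be its set of optimal vertices, and put $\bar x=x_{G^*}$. Call pool $k$ *typical* if $\|\hat\mu_k-\mu\|\le2^{-k}$. On a typical pool, $\hat G\supseteq G^*$.

Put $\delta_k=2Ne^{-4^k/8}$. Each of pools $k-1$ and $k$ is atypical with probability at most $\delta_k$. By (2), the same bound holds for pool $k-1$ conditionally on a typical pool $k$.

Choose $k_0$ so that, for all $k\ge k_0$, we have $\eta_k<1$ and
$$m\delta_k\le(\rho_{k-1}-\rho_k)\,\ell(x_G)\qquad\text{whenever }\ell(x_G)>0.$$
This choice does not depend on the instance.

**Step 1: early mistakes leave room for correction.** Say that a ticket *counts* if its label is not a strict superset of $G^*$. Let $Q_k$ be the part of $E_kZ_k$ due to counted tickets. We claim that on every typical pool, for every slack with $\ell(\bar x)>0$,
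$$\ell(E_kQ_{k-1})\le(1-\rho_k)\ell(\bar x)\qquad\text{and}\qquad\ell(Q_k)\le(1-\rho_k)\ell(\bar x).\tag{11}$$

We use induction, starting from $Q_{k_0-1}=0$. Since $\ell(Q_{k-1})\le m$ always holds, the induction hypothesis gives
$$\ell(E_kQ_{k-1})\le(1-\rho_{k-1})\ell(\bar x)+m\delta_k\le(1-\rho_k)\ell(\bar x).$$
If the pool is regular and $\hat G=G^*$, then $Q_k\preceq(1-\rho_k)\bar x^\uparrow$. Otherwise no counted ticket is issued, so $Q_k\preceq E_kQ_{k-1}$. This proves (11).

**Step 2: typical pools are eventually regular.** Let $k$ be large, depending on $\mu$, and let pool $k$ be typical. Then $\hat G=G^*$. Since the finitely many sets $\mathcal K_G$ are closed, a label $G$ is valid exactly when $\mu_{S_G}\in\mathcal K_G$.

Consider a holder of $(G,z)$. All vertices of $G$ have the same reward, so its ticket counts. Taking $\nu=\mu$ in the definition of $\mathcal K_G$ gives $x_G\in\mathcal F(\mu)$. By (10), also $z\in\mathcal F(\mu)$.

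Hence $H\preceq E_kQ_{k-1}$, and $\ell(H)=0$ whenever $\ell(\bar x)=0$. Together with (11), this gives $\xi\succeq0$.

A lapsed ticket was valid in epoch $k-1$. For large $k$, validity cannot change between two typical pools, so $s\le\delta_k$. Thus $\varepsilon\le\kappa\delta_k+\eta_k=o(\rho_k)$.

By (10) and the definition of $\kappa$, we have $H'\preceq\kappa s(x^\circ)^\uparrow$. Expanding (5) now gives
$$\begin{aligned}(1-\eta_k)\xi'&=\big(1-\varepsilon-(1-\eta_k)(1-\rho_k)\big)\bar x^\uparrow+\kappa s(x^\circ)^\uparrow-(1-\eta_k)H'-\eta_kE_k[\mathbf 1_{\rm holder}x_G^\uparrow]\\&\succeq(\rho_k-\varepsilon)\bar x^\uparrow-\eta_kE_k[\mathbf 1_{\rm holder}x_G^\uparrow].\end{aligned}$$

A slack with $\ell(\bar x)=0$ vanishes on the last expression. Any other slack is at least $(\rho_k-\varepsilon)\ell(\bar x)-m\eta_k$ there, which is positive for large $k$. So the pool is regular.

**Step 3: summing the regret.** For large $k$ and a typical pool, the conditional mean action is $(1-\varepsilon)\bar x+\varepsilon x^\circ$. The regret of epoch $k$ is therefore at most
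$$CL_k\delta_k+C16^k\Pr(\text{the run is free in epoch }k).\tag{12}$$
The first term is summable. If $T$ falls in epoch $k>k_0$, then $\log_2T\ge2^{k-1}$. So (12) gives regret $O(\log^4T)$ on every instance.

Now suppose $\mu$ is secure. Then $G^*$ is valid on every typical pool. For large $k$ and a typical pool $k-1$, we get $E_{k-1}Z_{k-1}=(1-\rho_{k-1})\bar x^\uparrow$. Hence
$$\Pr(\text{the run is free in epoch }k)\le\rho_{k-1}+\delta_k.$$
Since $\sum_k16^k32^{-k}<\infty$, the bounds (12) are summable. Every round has nonnegative regret, so the regret is bounded uniformly in $T$. ∎

### B.3 Proof of Corollary 1

Sufficiency follows from Theorem 3. Suppose $\mu$ is not secure, and let $x^*$ be its optimal solution. By (F2), there is $\nu\in(0,1)^N$ with $\nu_S=\mu_S$ and $x^*\notin\mathcal F(\nu)$. Choose a slack $\ell$ that vanishes on $\mathcal X^*(\nu)$ and has $\ell(x^*)>0$.

Every $y\in\mathcal A$ satisfies $\theta_0(y,\nu)\ge\ell(y)/m$. Averaging (P3) over $p$, and using (P1), (P2) and (F1), we find that every plan satisfies
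$$\frac{\ell(x^*)}m\le\sum_v\tau_v\sum_{i\notin S}v_i\,\mathrm{kl}(\mu_i,\nu_i)\le C\sum_v\tau_v\Delta_\mu(v).$$
Thus $c_0(\mu)>0$, and Theorem 1 excludes bounded regret. ∎

## C Proofs for Subsection 1.1

In each example, an arm $i\notin S$ has a threshold $t_i$ above which it enters the optimal solution. The thresholds are, respectively, $\lambda_i\mu_1/\lambda_1$, the best mean in the group of $i$, and $\mu_1$.

Every vertex satisfies $\Delta_\mu(v)\ge\sum_{i\notin S}v_i(t_i-\mu_i)$. For each $i\notin S$, equality holds at some vertex that uses $i$ and no other arm outside $S$. So, given $(p,n)$, the least cost of a plan is
$$\sum_{i\notin S}(t_i-\mu_i)\sum_yp_yn_i^y.$$
To impose (P3) at level $\theta$ against all alternatives with $\nu_i>t_i$, it is necessary and sufficient that $n_i^y\ge\theta/\mathrm{kl}(\mu_i,t_i)$. If $t_i\ge1$, there is no such alternative.

**Knapsacks.** The empty super-arm belongs to every $\mathcal F(\nu)$. Both $e_1$ and $x^*=(b/\lambda_1)e_1$ leave $\mathcal F(\nu)$ exactly when some $\nu_i>t_i$. This gives $c_\alpha$ for $\alpha>0$. For $\alpha=0$, only $e_1$ needs a certificate, and it has weight $b/\lambda_1$.

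**Group fairness.** The face $\mathcal F(\nu)$ is the convex hull of the arms that are best in their own groups. Certifying $x^*$ therefore involves every group. Certifying the best arm of group $j$ involves only that group, and this arm has weight $q_j$.

**Outside option.** Here $S(\mu)=\{i:\mu_i\ge\mu_1\}$. If $\mu_1=0$, then $S(\mu)=[N]$ and the instance is secure. Otherwise, every $\nu$ that agrees with $\mu$ on $S(\mu)$ has
$$\mathcal F(\nu)=\operatorname{conv}\{e_i:\nu_i\ge\mu_1\}\supseteq\mathcal F(\mu).$$
So every instance is secure. A point of $\mathcal X^*(\mu)$ leaves $\mathcal X^*(\nu)$ exactly when $\nu_i>\mu_1$ for some $i\notin S$. These alternatives have level $\theta=\alpha$, which gives (1). ∎
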